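# SHRINKAGE BEYOND QUADRATICS: BOUNDED LOSS AND UNBOUNDED GAIN IN ZEROTH-ORDER DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On an isotropic quadratic in high dimension, ridge shrinkage of a zeroth-order (ZO) gradient estimate gives less expected descent than the raw estimate, once each has its best step. We determine how this comparison ranges over all convex objectives. The ratio of the two optimized decreases has no upper bound, even for logistic regression with three examples. It does have a sharp lower bound. For a fixed number $m\ge2$ of iid sphere directions, its infimum converges to the fraction of the mean gradient that shrinkage retains, which exceeds one half. For every mixture of positive-part James–Stein rules, we find the infimum exactly under orthogonal directions, and within an explicit vanishing error under Gaussian directions. The proofs turn a comparison of separately tuned updates into a convex-order inequality. We also obtain the limiting range of the ratio at each condition number. The condition number above which shrinkage can win tends to $3/2$ as $m$ grows. Clipping and fixed mixing with a misaligned anchor have no positive lower bound.

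## 1 INTRODUCTION

Zeroth-order (ZO) methods replace a gradient by an average of a few directional derivatives (Nesterov & Spokoiny, 2017; Malladi et al., 2023). In high dimension this average, called Raw, is very noisy, and shrinkage reduces its squared error. Anonymous (2027) shows that the reduction can be misleading. On an isotropic quadratic, a ridge rule with certified lower risk makes less progress than Raw after both steps are optimized. With four directions, it achieves about $94\%$ of Raw's decrease in the limit.

A quadratic depends on an update only through two moments, whereas shrinkage changes the whole distribution. This raises the question we study: with the gradient and both update laws held fixed, how much can shrinkage lose, and how much can it gain, as the objective ranges over all convex functions?

The two answers differ in kind. For the same four-direction rule, the worst convex objective leaves about $55\%$ of Raw's decrease in the limit. In the other direction, the rule can outperform Raw by any factor. Of the two updates, only shrinkage is within a constant factor of the other on every convex objective.

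The mechanism is that a long ZO estimate tends to be well aligned with the gradient. An increasing coefficient gives these estimates more weight. It thereby reduces the mean sideways displacement per unit of progress, while increasing the mean squared displacement. Objectives with linear growth reward the first effect, and quadratics penalize the second. A coupling shows that the penalty is never worse than that of skipping Raw updates at random.

**Contributions.** First, we reduce the comparison of two tuned updates over a class of objectives to an inequality with no step optimization. We use it to find the worst case for a family containing ridge shrinkage, positive-part James–Stein, and norm soft thresholding.

Second, we show that the largest gain is of the order of the condition number. For the ridge rule we compute the limiting range of the ratio at every condition number. Its losses to Raw and to the fixed half mixture both reverse at the same threshold.

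Third, we show that decreasing coefficients and transverse bias each rule out a guarantee of this kind.

## 2 Related work

The closest work is Anonymous (2027), from which we take the optimized-descent criterion, the ridge rule, and the constants $a_m,b_m$. That paper also uses a weighted law to explain its ratio, and our couplings act on a law of this type. Its exact comparisons concern quadratics, with other objectives treated through Taylor residuals and experiments. We keep its updates and optimize over the objective.

Other ZO analyses use second moments to study stability on quadratics (Song et al., 2026), or control a nonlinear correction by keeping it small relative to raw descent (Zhang et al., 2026). Hu et al. (2022) order stochastic gradient schemes by asymptotic covariance. Our lower bounds allow a correction as large as the update and involve no smoothness constant.

In statistics, the result of James & Stein (1961) led to the question of improvement under many losses at once (Hwang, 1985; Brown & Hwang, 1989; Manski & Tetenov, 2023). These comparisons concern estimation error at a fixed scale. Here each candidate chooses a new scale for each objective.

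Our tools come from the comparison of distributions by convex functions (Blackwell, 1953; Strassen, 1965; Shaked & Shanthikumar, 2007). Andrieu & Vihola (2016) use this order to rank noisy estimates inside Markov chain algorithms. Quantile coupling and the density-crossing argument of Karlin & Novikoff (1963) are classical. To our knowledge, the reduction for tuned steps and the resulting inequalities for ZO shrinkage are new.

## 3 Comparing updates across convex objectives

We fix one state and vary the objective while preserving its gradient. Both update laws then stay unchanged.

### 3.1 Updates and objectives

Normalize the gradient to $g=e_1\in\mathbb R^r$, $r\ge2$, and write $v=(v_1,v_\perp)$. The sphere, Gaussian, and orthogonal versions of Raw are

$$X=\frac rm\sum_{i=1}^m(g^\top u_i)u_i,\qquad X=\frac1m\sum_{i=1}^m(g^\top z_i)z_i,\qquad X=\frac rm\Pi g. \tag{1}$$

Here the $u_i$ are iid uniform unit vectors, the $z_i$ are iid $N(0,I_r)$, and $\Pi$ projects onto a uniform subspace of dimension $m<r$. In each case $\mathbb EX=g$ and $X_1>0$ almost surely.

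We study $S=q(\|X\|^2)X$ with $q\ge0$. By symmetry $\mathbb ES=\alpha g$, and we assume $\alpha>0$. Call $q$ a *James–Stein mixture* if

$$q(t)=\int(1-\theta/t)_+\,\pi(d\theta)$$

for a probability measure $\pi$ on $[0,\infty)$. Equivalently, $tq(t)$ is convex and nondecreasing, vanishes at zero, and has slope tending to one. Examples are $(1-\lambda/t)_+$, $(1-\lambda/\sqrt t)_+$, and the ridge coefficient $1-\lambda/(t+\tau^2)$ with $0\le\lambda\le\tau^2$.

For $1\le\kappa<\infty$, let $\mathcal C_\kappa$ contain the functions with $\nabla F(0)=g$ that are $L$-smooth and $(L/\kappa)$-strongly convex for some $L>0$. Let $\mathcal C_\infty$ be their union. For square-integrable updates with positive mean first coordinate, define

$$\mathcal D_F(Y)=\sup_{\eta\ge0}\{F(0)-\mathbb EF(-\eta Y)\},\qquad \mathsf e_\kappa(Y\mid X)=\inf_{F\in\mathcal C_\kappa}\frac{\mathcal D_F(Y)}{\mathcal D_F(X)}. \tag{2}$$

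The class $\mathcal C_1$ consists of the isotropic quadratics.

The *remainder* of $F$ is $\Psi(v)=F(-v)-F(0)+v_1$. More generally, a *penalty* is any finite convex $\Psi\ge0$ with $\Psi(0)=0$. The estimators (1) use exact directional derivatives. These equal two-sided differences at every radius when the remainder is even. The extreme values in Theorems 4.1, 4.2, and 5.2, and the bound (7), all hold with even remainders.

### 3.2 Removing the two step optimizations

Write $\bar Y=Y/\mathbb EY_1$. The next result replaces the ratio in (2) by a condition that is linear in the remainder.

**Proposition 3.1** (A criterion for tuned comparisons)**.** *For $\epsilon>0$ and $1\le\kappa\le\infty$, we have $\mathsf e_\kappa(Y\mid X)\ge\epsilon$ if and only if*

$$\mathbb E\Psi(\epsilon\bar Y)\le\epsilon\,\mathbb E\Psi(\bar X) \tag{3}$$

*for every remainder of $\mathcal C_\kappa$. For $\kappa=\infty$, this is equivalent to (3) for every penalty.*

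Suppose $\kappa=\infty$, (3) holds, and $\mathbb E\bar Y=\mathbb E\bar X$. A finite convex function is an affine function plus a penalty. Hence every such function $V$, whatever its gradient, satisfies

$$V(0)-\mathbb EV(-\epsilon\eta\bar Y)\ \ge\ \epsilon\{V(0)-\mathbb EV(-\eta\bar X)\}\qquad(\eta\ge0). \tag{4}$$

For $\epsilon\le1$, this says that $\epsilon\bar Y$ is below, in convex order, the update that takes $\bar X$ with probability $\epsilon$ and otherwise stays still. In particular, lower bounds on $\mathsf e_\infty(S\mid X)$ cover nonsmooth objectives and objectives that are not strongly convex.

## 4 Bounding the loss on every convex objective

We first treat the two laws with an exact beta representation, then the iid sphere law.

### 4.1 Finding the worst case in finite dimensions

Let $q_{\max}$ be the essential supremum of $q(\|X\|^2)$.

**Theorem 4.1** (Worst-case descent of James–Stein mixtures)**.** *Let $m\ge2$ and let $q$ be a James–Stein mixture. For orthogonal directions,*

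$$\mathsf e_\infty(S\mid X)=\frac{\alpha}{q_{\max}},\qquad q_{\max}=q(r^2/m^2).$$

*For Gaussian directions, $\mathsf e_\infty(S\mid X)>0$ and*

$$\alpha-\frac1{\sqrt{\pi(m+r-1)}}\ \le\ \mathsf e_\infty(S\mid X)\ \le\ \alpha. \tag{5}$$

The upper bounds come from steep penalties $\|v\|^k$, which limit the step through the longest updates. For the lower bounds, we weight each update by its progress along $g$. With orthogonal directions, each shrunken update can then be matched to a Raw update that travels farther along $g$ and makes a wider angle with it. Such an update costs more per unit of progress under every penalty symmetric about $g$. Appendix B gives the proof and shows that the identity fails at $m=1$.

### 4.2 Returning to the sphere rule

The *reference rule* is that of Anonymous (2027): iid sphere directions with $q(t)=t/(t+A_r)$ and $A_r=(r-1)(r-2)/(m(r+2))$. For $P\sim\chi_m^2/m$, put

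$$q_\infty(p)=\frac p{p+1},\qquad a_m=\mathbb E[Pq_\infty(P)],\qquad b_m=\mathbb E[Pq_\infty(P)^2].$$

Since $\mathbb EP=1$, we have $a_m=\mathbb E(1+P)^{-1}\in(1/2,1)$. Theorem 4.2 of that paper shows that the ratio on $\mathcal C_1$ tends to $a_m^2/b_m<1$.

**Theorem 4.2** (Worst-case descent of the reference rule)**.** *For fixed $m\ge2$,*

$$\lim_{r\to\infty}\ \inf_{F\in\mathcal C_\infty}\frac{\mathcal D_F(S)}{\mathcal D_F(X)}=a_m>\frac12. \tag{6}$$

The objective may change with $r$ and may penalize arbitrarily rare updates. Convergence of moments therefore does not suffice. Appendix C constructs a coupling in finite dimensions that also covers the tails.

Table 1: Limiting ratios of optimized decrease for the reference rule. Values use the constants tabulated by Anonymous (2027) and its identity $a_m=1/2+b_m/(m+2)$.

| $m$ | Convex infimum | Isotropic quadratic | Convex supremum |
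|---|---|---|---|
| 4 | 0.5547 | 0.9377 | $\infty$ |
| 8 | 0.5293 | 0.9576 | $\infty$ |
| 16 | 0.5151 | 0.9746 | $\infty$ |

## 5 Reversing the quadratic comparison

We now establish the last column of Table 1 and determine how far from quadratic an objective must be for the ranking to change.

### 5.1 Obtaining an unbounded gain

Let $\Delta_\perp=\mathbb E\|X_\perp\|-\mathbb E\|\bar S_\perp\|$ be the saving in sideways displacement at equal mean progress.

**Theorem 5.1** (A gain proportional to the condition number)**.** *For Gaussian or orthogonal directions, $\Delta_\perp>0$ whenever $q$ is bounded, nondecreasing, and not almost surely constant. The same holds for the reference rule with fixed $m$ and large $r$. In these cases, for every $\kappa>1$,*

$$(\kappa-1)\frac{\Delta_\perp^2}{\mathbb E\|\bar S\|^2}\ \le\ \sup_{F\in\mathcal C_\kappa}\frac{\mathcal D_F(S)}{\mathcal D_F(X)}\ \le\ \kappa\,\frac{\mathbb E\|X\|^2}{\mathbb E\|\bar S\|^2}. \tag{7}$$

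*The ratio is also unbounded over logistic losses with three examples.*

The examples are valleys with nearly linear walls. The wall slope is chosen so that Raw's sideways cost cancels its forward progress, while shrinkage keeps a positive balance. This resembles the familiar role of thresholding as the proximal map of a norm.

### 5.2 Locating the reversal

Put $R=\sqrt P$ and $Q=q_\infty(P)\sqrt P/a_m$. These describe the limiting lengths of Raw and the reference rule at equal mean progress. Define

$$J_\epsilon(t)=\mathbb E(\epsilon Q-t)_+-\epsilon\,\mathbb E(R-t)_+,\qquad K_m(\epsilon)=\frac{\int_0^\infty(J_\epsilon)_+\,dt}{\int_0^\infty(J_\epsilon)_-\,dt}.$$

**Theorem 5.2** (The range at each condition number)**.** *Fix $m\ge1$ and $\kappa<\infty$. For the reference rule, the infimum and supremum of $\mathcal D_F(S)/\mathcal D_F(X)$ over $\mathcal C_\kappa$ converge as $r\to\infty$. Their limits are determined by*

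$$\underline e_m(\kappa)\ge\epsilon\iff K_m(\epsilon)\le1/\kappa,\qquad \overline e_m(\kappa)\le\epsilon\iff K_m(\epsilon)\ge\kappa. \tag{8}$$

*Thus $\overline e_m(\kappa)>1$ exactly when $\kappa>\kappa_m:=K_m(1)$. This threshold lies in $(1,\infty)$, and $\kappa_m\to3/2$ as $m\to\infty$.*

*For a fixed anchor $a=\gamma e_1+\beta e_2$ with $\gamma>-1$, the same limits hold for the ratio between $S^a=a+q(\|X-a\|^2)(X-a)$ and the half mixture $(X+a)/2$.*

At $\kappa=1$, both limits equal $a_m^2/b_m$. For large $m$, any variation of curvature by a factor above $3/2$ allows the ranking to reverse.

## 6 Identifying updates without a guarantee

Theorem 5.1 gives $\mathsf e_\infty(X\mid S)=0$. Two common modifications of Raw fail in the same way relative to Raw itself.

**Proposition 6.1** (Two sources of unbounded loss)**.** *We have $\mathsf e_\infty(Y\mid X)=0$ in either of the following cases.*

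1. *The directions are Gaussian or orthogonal, and $Y=q(\|X\|^2)X$ with $q\ge0$ nonincreasing and not almost surely constant.*
2. *The directions follow any law in (1), and $\mathbb EY$ is not parallel to $g$.*

The first case includes clipping and normalization. The second includes every fixed mixture that gives positive weight to a misaligned anchor. It also applies to anchored shrinkage whenever the anchor tilts its mean.

## 7 Discussion and Conclusion

### 7.1 Discussion

The lower bounds transfer convergence arguments. Apply the coefficient to $\|X\|^2/\|g\|^2$ at each state, and let $\epsilon=\mathsf e_\infty(S\mid X)$. Suppose a Raw step $\eta$ contracts a nonnegative convex Lyapunov function in expectation by $1-\rho$ at every state. By (4), shrinkage with step $\epsilon\eta/\alpha$ contracts it by $1-\epsilon\rho$. Only the Lyapunov function needs to be convex.

The gains concern one update at one state, and we do not claim that they persist along a trajectory. For the reference rule, the coefficient in the lower bound (7) has a limit of order $m^{-2}$, so this construction needs a large condition number to give a large gain. The exact worst case for iid directions in finite dimensions remains open, as does the case $m=1$.

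### 7.2 Conclusion

The quadratic loss of ZO shrinkage is one point in a range that is bounded below and unbounded above. Its lower end is set by the retained mean gradient. A comparison of tuned updates should therefore specify its class of objectives, and Proposition 3.1 gives a way to carry it out over a whole class.

## REFERENCES

C. Andrieu and M. Vihola. Establishing some order amongst exact approximations of MCMCs. *Annals of Applied Probability*, 26(5), 2016.

Anonymous. Shrinkage in zeroth-order optimization: Estimation risk and expected descent. Under review at ICLR, 2027.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

L. D. Brown and J. T. Hwang. Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. *Annals of Statistics*, 17(1), 1989.

J. Hu, V. Doshi, and D. Y. Eun. Efficiency ordering of stochastic gradient descent. arXiv:2209.07446, 2022.

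J. T. Hwang. Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions. *Annals of Statistics*, 13(1), 1985.

W. James and C. Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, 1961.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4), 1963.

S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

C. F. Manski and A. Tetenov. Statistical decision theory respecting stochastic dominance. arXiv:2308.05171, 2023.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

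M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 1965.

S. Zhang, T. Liu, H. Zhang, and D. Xie. Nonlinear-gain distributed zeroth-order optimization for networked black-box control. arXiv:2605.25306, 2026.

**Guide to the appendices.** Appendix A proves the criterion and a coupling lemma. Appendices B and C prove Theorems 4.1 and 4.2. Appendix D proves the results of Sections 5 and 6.

# A The comparison criterion and a coupling lemma

## A.1 Proof of Proposition 3.1

We have $\mathcal D_F(Y)=\sup_{\eta\ge0}\{\eta-\mathbb E\Psi(\eta\bar Y)\}$. The remainders of $\mathcal C_\kappa$ are closed under $\Psi\mapsto s\Psi(\eta\,\cdot)$ for $s,\eta>0$. Applying (3) to $\Psi(\eta\,\cdot)$ gives

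$$\epsilon\eta-\mathbb E\Psi(\epsilon\eta\bar Y)\ge\epsilon\{\eta-\mathbb E\Psi(\eta\bar X)\},$$

and taking suprema proves sufficiency.

Conversely, suppose a remainder $\Psi$ violates (3). The function $\phi(\eta)=\mathbb E\Psi(\eta\bar Y)$ is finite and convex, with $\phi(0)=0<\phi(\epsilon)$. It therefore has a subgradient $s>0$ at $\epsilon$. For the objective with remainder $\Psi/s$, the step $\epsilon$ is optimal for $\bar Y$. Hence

$$\mathcal D_F(Y)=\epsilon-\phi(\epsilon)/s<\epsilon\{1-\mathbb E\Psi(\bar X)/s\}\le\epsilon\mathcal D_F(X).$$

Finally, let $\Psi$ be any penalty. Its Moreau envelopes $\Psi_j(v)=\min_y\{\Psi(y)+j\|v-y\|^2/2\}$ are $j$-smooth penalties increasing to $\Psi$. Apply (3) to $\Psi_j+\mu\|v\|^2$, let $\mu\downarrow0$, and use monotone convergence in $j$. All these operations preserve evenness. □

## A.2 Weighting updates by their progress

Let $X$ be integrable, with $X_1>0$ and $\mathbb EX_1=1$. Assume its law is invariant under orthogonal maps fixing $e_1$. With $q=q(\|X\|^2)$, define

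$$d\nu=X_1\,d\mathbb P,\qquad d\nu_q=\frac q\alpha\,d\nu,\qquad \xi=\frac1{X_1},\qquad \zeta=\frac{\|X_\perp\|}{X_1}.$$

Both $\nu$ and $\nu_q$ are probability laws, and $\xi,\zeta$ are $\nu$-integrable.

**Lemma A.1** (A sufficient coupling)**.** *Let $c>0$. Suppose $\omega\sim\nu_q$ and $\omega'\sim\nu$ can be coupled so that*

$$\mathbb E[\xi'\mid\omega]\le\frac{\xi}{cq},\qquad \mathbb E[\zeta'\mid\omega]\ge\zeta, \tag{9}$$

*where primes denote values at $\omega'$. Then $\mathbb E\Psi(cS)\le c\alpha\,\mathbb E\Psi(X)$ for every penalty.*

*Proof.* Averaging $\Psi$ over orthogonal maps fixing $e_1$ changes neither side, so assume it is invariant. The perspective $\Phi(x,y)=x\Psi((e_1+ye_2)/x)$ is jointly convex for $x>0$. It is nonincreasing in $x$ because $\Psi(0)=0$. It is even and convex in $y$, hence nondecreasing for $y\ge0$. By definition,

$$\mathbb E\Psi(X)=\mathbb E_\nu\Phi(\xi,\zeta),\qquad \mathbb E\Psi(cS)=c\alpha\,\mathbb E_{\nu_q}\Phi(\xi/(cq),\zeta).$$

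Conditional Jensen and (9) give $\mathbb E[\Phi(\xi',\zeta')\mid\omega]\ge\Phi(\xi/(cq),\zeta)$. Take expectations. □

# B Orthogonal and Gaussian directions

## B.1 A beta comparison

Let $B\sim\mathrm{Beta}(m/2,b)$ with $b>0$, and let $w$ be an independent uniform unit vector in $e_1^\perp$. Put $Z=Be_1+\sqrt{B(1-B)}\,w$, so that $\|Z\|^2=B$.

**Lemma B.1.** *Let $m\ge2$ and let $q$ be a James–Stein mixture. For every penalty,*

$$\mathbb E\Psi(\tilde q(B)Z)\le\frac{\mathbb E[B\tilde q(B)]}{\mathbb EB}\,\mathbb E\Psi(Z) \tag{10}$$

*holds with $\tilde q=q$, and also with $\tilde q=q/q(1)$ when $q(1)>0$.*

*Proof.* First take $\tilde q(x)=(1-\theta/x)_+/(1-\theta)$ with $0\le\theta<1$, and use Lemma A.1 for $X=Z/\mathbb EB$.

Under $\nu$, the density of $B$ is proportional to $x^{m/2}(1-x)^{b-1}$. Since $\tilde q$ is nondecreasing, $B$ is stochastically larger under $\nu_{\tilde q}$. Under $\nu_{\tilde q}$, the variable $h(B)=B\tilde q(B)=(B-\theta)/(1-\theta)$ has density proportional to

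$$x\{\theta+(1-\theta)x\}^{m/2-1}(1-x)^{b-1},\qquad 0<x<1.$$

Its ratio to the $\nu$-density of $B$ is proportional to

$$(1-\theta+\theta/x)^{m/2-1}, \tag{11}$$

which is nonincreasing for $m\ge2$. Thus $h(B)$ under $\nu_{\tilde q}$ is stochastically smaller than $B$ under $\nu$. As $h$ is increasing, the quantile coupling satisfies $h(B)\le B'\le B$. Here $\xi=\mathbb EB/B$ and $\zeta=\sqrt{1/B-1}$, so (9) holds with $c=1$.

On $(0,1]$, a general $q/q(1)$ is the mixture of these coefficients under the probability measure $(1-\theta)_+\pi(d\theta)/q(1)$. The left side of (10) is convex in $\tilde q$ and the right side is linear, so (10) holds for $q/q(1)$. Since $0\le q(1)\le1$, mixing with the zero coefficient gives it for $q$. □

For $m=1$ and $0<\theta<1$, the ratio (11) is strictly increasing. Then $\Psi(v)=v_1^2$ violates (10), so the identity in Theorem 4.1 fails for positive-part James–Stein.

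## B.2 Proof of Theorem 4.1

**Upper bounds.** If $\mathsf e_\infty(S\mid X)\ge\epsilon>0$, then (3) with $\Psi(v)=\|v\|^k$ gives

$$(\epsilon/\alpha)^k\,\frac{\mathbb E[q^k\|X\|^k]}{\mathbb E\|X\|^k}\le\epsilon.$$

As $k\to\infty$, the law weighted by $\|X\|^k$ concentrates above every level smaller than the essential supremum of $\|X\|$. Since $q$ is nondecreasing, the $k$th root of the fraction tends to $q_{\max}$. For all three laws, therefore,

$$\mathsf e_\infty(S\mid X)\le\alpha/q_{\max}. \tag{12}$$

For Gaussian directions, $q_{\max}=1$.

**Orthogonal directions.** Here $X=(r/m)Z$ with $b=(r-m)/2$. Apply Lemma B.1 to the normalized mixture $q(r^2\,\cdot/m^2)/q_{\max}$. The result is (3) with $\epsilon=\alpha/q_{\max}$.

**Gaussian directions.** Conditioning on the first coordinates of the $z_i$ gives $X_1=W/m$ and $\|X_\perp\|^2=WW'/m^2$, with independent $W\sim\chi_m^2$ and $W'\sim\chi_{r-1}^2$. Set $n=m+r-1$, $\Lambda=(W+W')/m$, and $B=W/(W+W')$. Then $X=\Lambda Z$ with $b=(r-1)/2$, and $\Lambda\sim\chi_n^2/m$ is independent of $Z$.

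The case $\alpha=1$ is trivial. Otherwise choose $t>0$ with $\mathbb E[\Lambda;\Lambda>t]=\alpha\mathbb E\Lambda$. Put $\epsilon=\mathbb P(\Lambda>t)$ and $c=\epsilon/\alpha\in(0,1)$. For a remainder $\Psi$, let $\phi(x)=\mathbb E\Psi(xZ)$, a finite convex function vanishing at zero. Lemma B.1, applied given $\Lambda$, yields

$$\mathbb E\Psi(cS)\le\mathbb E[k(\Lambda)\phi(c\Lambda)],\qquad k(x)=\frac{\mathbb E[Bq(x^2B)]}{\mathbb EB}\in[0,1].$$

We have $\mathbb E[\Lambda k(\Lambda)]=\alpha\mathbb E\Lambda$, and $\phi(cx)/x$ is nondecreasing. Consequently,

$$\mathbb E[(1_{\Lambda>t}-k)\phi(c\Lambda)]=\mathbb E\Big[(1_{\Lambda>t}-k)\Lambda\Big(\frac{\phi(c\Lambda)}\Lambda-\frac{\phi(ct)}t\Big)\Big]\ge0.$$

Hence $\mathbb E\Psi(cS)\le\epsilon\,\mathbb E[\phi(c\Lambda)\mid\Lambda>t]$.

The law of $c\Lambda$ given $\Lambda>t$ has mean $\mathbb E\Lambda$. Its density $\varrho$ relative to the law of $\Lambda$ is proportional to $1_{x>ct}\,e^{-m(1/c-1)x/2}$. Thus $\{\varrho>1\}$ is a bounded interval. Let $l$ be the affine function agreeing with $\phi$ at its endpoints. Then $(\phi-l)(\varrho-1)\le0$ everywhere, while $\mathbb E[l(\Lambda)(\varrho(\Lambda)-1)]=0$. It follows that

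$$\mathbb E[\phi(c\Lambda)\mid\Lambda>t]\le\mathbb E\phi(\Lambda)=\mathbb E\Psi(X).$$

Since $cS=\epsilon\bar S$, Proposition 3.1 gives $\mathsf e_\infty(S\mid X)\ge\epsilon>0$. With $y=mt/2$, integration by parts and Stirling's lower bound give

$$\alpha-\epsilon=\mathbb P(\chi_{n+2}^2>2y)-\mathbb P(\chi_n^2>2y)=\frac{y^{n/2}e^{-y}}{\Gamma(n/2+1)}\le\frac1{\sqrt{\pi n}}.\qquad\square$$

# C The iid sphere law

Throughout, $m$ is fixed and $r\to\infty$.

## C.1 Separating the span from the Gram matrix

Let $U$ have rows $u_i^\top$, and put $G=UU^\top$. By rotational invariance, $O=G^{-1/2}U$ is a uniform orthonormal frame independent of $G$. The off-diagonal entries of $G$ have density proportional to $(\det G)^{(r-m-1)/2}$ on the positive-definite matrices with unit diagonal. This is the null law of a sample correlation matrix (Muirhead, 1982, Section 5.1).

Write $Og=\sqrt{mp/r}\,w$. Then $mp/r\sim\mathrm{Beta}(m/2,(r-m)/2)$, $w$ is uniform on $\mathbb S^{m-1}$, and $p,w,G$ are independent. With $\ell_j=w^\top G^jw$, the identity $X=(r/m)O^\top GOg$ gives

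$$X_1=p\ell_1,\quad \frac mr\|X\|^2=p\ell_2,\quad q=\frac{p\ell_2}{p\ell_2+\theta_r},\quad \zeta^2=\frac rm\frac{\ell_2}{p\ell_1^2}-1, \tag{13}$$

where $\theta_r=mA_r/r\to1$.

The eigenvalues of $G$ lie in $(0,m]$, so $\ell_2\le m\ell_1\le m^2$. Also $G\to I$ in probability, and $p\to P$ in law with all moments bounded. It follows that $\alpha\to a_m$ and that

$$\sqrt{m/r}\,\|X_\perp\|\to R,\qquad \sqrt{m/r}\,\|\bar S_\perp\|\to Q \tag{14}$$

in quadratic Wasserstein distance.

Under $\nu$, the state $\omega=(p,G,w)$ has density proportional to $f_r(p)\,\ell_1(\det G)^{(r-m-1)/2}$. Here $f_r$ is the probability density proportional to $p^{m/2}(1-mp/r)_+^{(r-m-2)/2}$. If $f$ is the probability density proportional to $p^{m/2}e^{-mp/2}$, then $f_r/f\to1$ uniformly on bounded intervals.

## C.2 The limiting quantile map

Let $m\ge2$, and let $\mathsf T$ be the increasing map carrying the density $q_\infty f/a_m$ to $f$. We claim that, for some $k_0>0$,

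$$pq_\infty(p)\le\mathsf T(p)\le p\Big(1-\frac{k_0}{1+p}\Big). \tag{15}$$

Put $h(p)=pq_\infty(p)$, so that $h'=q_\infty(2-q_\infty)$ and $p-h=q_\infty$. At the point $h(p)$, the image of $q_\infty f/a_m$ under $h$ has density relative to $f$ equal to

$$\{a_m\,q_\infty^{m/2}(2-q_\infty)\,e^{mq_\infty/2}\}^{-1}.$$

This decreases in $p$ because $m\ge2$, which proves $h\le\mathsf T$.

Since $q_\infty$ is strictly increasing, $\mathsf T(p)<p$ for every $p>0$. As $p\to0$, we have $\mathsf T(p)/p\to0$, because $q_\infty(p)\to0$. As $p\to\infty$, the ratio $\int_{\mathsf T(p)}^\infty f\big/\int_p^\infty f$ tends to $1/a_m$. The hazard rate of $f$ is at most $m/2$, so $\liminf(p-\mathsf T(p))\ge(2/m)\log(1/a_m)>0$. Continuity now gives the upper bound in (15).

## C.3 Proof of Theorem 4.2

Since $q_{\max}=r^2/(r^2+A_r)\to1$, (12) gives the upper limit. For the lower limit, fix $\sigma\in(0,1/2)$. We verify (9) with $c=1-2\sigma$.

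Choose $M$ large, depending on $m$ and $\sigma$, and put $\delta=M^{-6}$. Then take $r$ large and put $s=r^{-1/4}$. In particular, $\alpha\ge1/2$, so $d\nu_q/d\nu\le2q$. We move the mass of $\nu_q$ separately on four regions and bound the density of each image relative to $\nu$.

**Small coefficient.** On $E_1=\{q\le\delta/10\}$, keep $\omega'=\omega$. The image density is at most $\delta/5$, and (9) holds.

**Large projection.** On $E_2=\{p>M\}\setminus E_1$, replace $p$ by $(1-\sigma)p$. By (13), condition (9) holds. For $0\le x\le1$, we have $(1-x)/(1-(1-\sigma)x)\le e^{-\sigma x}$. The image density is therefore at most

$$\frac{2f_r(p)}{(1-\sigma)f_r((1-\sigma)p)}\le2(1-\sigma)^{-m/2-1}e^{-\sigma mM/4}\le\delta/5.$$

Outside $E_1\cup E_2$, we have $p\le M$ and $p\ell_2\ge\delta/20$. Thus $p,\ell_1,\ell_2$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $r$.

**Atypical Gram matrix.** Let $E_3$ be the part of this remaining set where $\|G-I\|_F>s$. Use the injective affine map

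$$p'=(1-\sigma)p,\qquad G'=(1-s)G+sI,\qquad w'=w.$$

Uniformly on $E_3$, we have $\ell_j'/\ell_j\to1$. By (13), condition (9) holds for large $r$.

Concavity gives $\log\det G'\ge(1-s)\log\det G$. Moreover, $\operatorname{tr}G=m$ and $\log x\le x-1-(x-1)^2/(2m^2)$ on $(0,m]$, so $\log\det G\le-s^2/(2m^2)$. The inverse Jacobian and the remaining density ratios are bounded independently of $r$. The image density is thus at most

$$C\Big(\frac{\det G}{\det G'}\Big)^{(r-m-1)/2}\le C\exp\Big\{-\frac{s^3(r-m-1)}{4m^2}\Big\}=o(1).$$

**Typical states.** On the remaining region $E_4$, we have $q/q_\infty(p)\to1$ uniformly. With probability $1-\delta$, replace $p$ by $\mathsf T(p)$. Since $\alpha\to a_m$ and $f_r/f\to1$ uniformly on $(0,M]$, the image density is at most $1-\delta+o(1)$.

**Completing the coupling.** The four image densities sum to at most $1-3\delta/5+o(1)<1$. Subtracting the images from $\nu$ leaves a measure $0\le\nu_0\le\nu$ of mass $\delta\nu_q(E_4)$. On $E_4$, with the remaining probability $\delta$, draw $\omega'$ from the normalization of $\nu_0$. Then $\omega'\sim\nu$. The first three density bounds also give $\nu_q(E_4)\ge1/2$.

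It remains to check (9) on $E_4$. Equations (13) and (15) imply, for large $M$,

$$\mathbb E[\zeta'\mid\omega]\ge(1-M^{-6})\Big(1-\frac{k_0}{1+M}\Big)^{-1/2}\zeta\ge\zeta.$$

Next, $X_1\ge(2r/m)|u_{11}u_{21}|$, and the independent variables $\sqrt r\,u_{i1}$ have densities bounded uniformly in $r\ge3$. Hence $\mathbb E_\nu\xi^{3/2}=\mathbb EX_1^{-1/2}$ is bounded by a constant depending only on $m$. Hölder's inequality gives $\int\xi\,d\nu_0\le C_m\delta^{1/3}=C_mM^{-2}$. Using (15) and $\xi\ge1/(mM)$, we obtain

$$\mathbb E[\xi'\mid\omega]\le\frac\xi{q_\infty(p)}+\frac{2C_m}{M^2}\le\Big(1+o(1)+\frac{2mC_m}M\Big)\frac\xi q\le\frac\xi{cq}.$$

Lemma A.1 and Proposition 3.1 give $\liminf\mathsf e_\infty(S\mid X)\ge(1-2\sigma)a_m$. Let $\sigma\downarrow0$. □

# D Gains, thresholds, and failures of the guarantee

## D.1 Proof of Theorem 5.1

**Sideways displacement.** By definition,

$$\Delta_\perp=-\operatorname{Cov}_\nu(q,\zeta)/\alpha. \tag{16}$$

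For orthogonal and Gaussian directions, $\zeta=\sqrt{1/B-1}$ is strictly decreasing in $B$. The function $\mathbb E_\nu[q\mid B]$ is nondecreasing and nonconstant. In the Gaussian case this holds because, under $\nu$, the variable $\Lambda$ remains independent of $B$ and has full support. The covariance is therefore negative.

For the reference rule, (14) gives $\sqrt{m/r}\,\Delta_\perp\to\mathbb ER-\mathbb EQ$. This limit equals $-\operatorname{Cov}_f(q_\infty(p),p^{-1/2})/a_m>0$.

**Conditioned objectives.** Put $b=1/\mathbb E\|X_\perp\|$. Let $\mathsf H(x)=x^2/2$ for $0\le x\le b$ and $\mathsf H(x)=bx-b^2/2$ for $x>b$. Then

$$\Psi(v)=\mathsf H(\|v_\perp\|)+\frac{\|v\|^2}{2(\kappa-1)}$$

is an even remainder of $\mathcal C_\kappa$. From $bx-b^2/2\le\mathsf H(x)\le bx$, we get $\mathcal D_F(X)\le b^2/2$ and

$$\mathcal D_F(S)\ge\sup_{\eta\ge0}\Big\{\eta b\Delta_\perp-\frac{\eta^2\mathbb E\|\bar S\|^2}{2(\kappa-1)}\Big\}=\frac{(\kappa-1)b^2\Delta_\perp^2}{2\mathbb E\|\bar S\|^2}.$$

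This proves the lower bound in (7). The upper bound follows from $L\|v\|^2/(2\kappa)\le\Psi(v)\le L\|v\|^2/2$.

**Logistic loss.** Let $\varphi(x)=\log(1+e^x)$ and $b=1/\mathbb E|X_2|$. The function

$$F_N(v)=\varphi(N+v_1/\varphi'(N))+\varphi(bv_2)+\varphi(-bv_2)$$

is a three-example logistic loss in translated coordinates, with $\nabla F_N(0)=e_1$. We have

$$|x|-2\log2\le\varphi(x)+\varphi(-x)-2\varphi(0)\le|x|.$$

Together with convexity of the first term, this gives $0<\mathcal D_{F_N}(X)\le2\log2$. For every fixed $\eta$, dominated convergence gives $\liminf_{N\to\infty}\mathcal D_{F_N}(S)\ge\eta(1-b\mathbb E|\bar S_2|)$. By symmetry, $b\mathbb E|\bar S_2|=\mathbb E\|\bar S_\perp\|/\mathbb E\|X_\perp\|<1$. Hence $\mathcal D_{F_N}(S)\to\infty$. □

## D.2 Proof of Theorem 5.2

**Reduction to one variable.** Replacing $\Psi$ by $\Psi(t\,\cdot)/t$ multiplies its curvature by $t$ and divides both decreases by $t$. We may therefore take $L=1$. We may also average $\Psi$ over orthogonal maps fixing $e_1$. Then $\psi(t)=(r/m)\Psi(t\sqrt{m/r}\,e_2)$ has a Lipschitz derivative and satisfies

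$$\psi(0)=\psi'(0)=0,\qquad 1/\kappa\le\psi''\le1\ \text{ almost everywhere}. \tag{17}$$

Every such $\psi$ on $[0,\infty)$ arises from the remainder $(m/r)\psi(\sqrt{r/m}\,\|v\|)$. Indeed, its Hessian eigenvalues have the form $\psi''(t)$ or $\psi'(t)/t$.

Write the step as $\eta=sm/r$. Smoothness gives

$$|\Psi(v)-\Psi(v')|\le\|v-v'\|(\|v\|+\|v'\|), \tag{18}$$

and the same inequality holds for $\psi$. Use (18) to discard the first coordinate, which is bounded in $L^2$, and then use (14). Uniformly in $\Psi$,

$$\frac rm\mathbb E\Psi(\eta X)=\mathbb E\psi(sR)+o(1)s^2,\qquad \frac rm\mathbb E\Psi(\eta\bar S)=\mathbb E\psi(sQ)+o(1)s^2.$$

By (17), the optimal $s$ are uniformly bounded and the optimal rescaled decreases are bounded away from zero. The ratio is therefore uniformly within $o(1)$ of

$$\frac{\sup_{s\ge0}\{s-\mathbb E\psi(sQ)\}}{\sup_{s\ge0}\{s-\mathbb E\psi(sR)\}}. \tag{19}$$

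**The two endpoints.** By the normalization above, allowing positive multiples of $\psi$ does not change the set of values (19). The argument of Appendix A.1 then shows that their infimum is at least $\epsilon$ exactly when $\mathbb E\psi(\epsilon Q)\le\epsilon\mathbb E\psi(R)$ for all $\psi$ in (17). Exchanging $Q$ and $R$ and dilating $\psi$ shows that their supremum is at most $\epsilon$ exactly when the reverse inequality always holds. Taylor's formula gives

$$\mathbb E\psi(\epsilon Q)-\epsilon\mathbb E\psi(R)=\int_0^\infty\psi''(t)J_\epsilon(t)\,dt.$$

Optimizing $\psi''(t)\in[1/\kappa,1]$ pointwise proves (8). The denominator of $K_m$ is positive because $J_\epsilon$ is continuous and $J_\epsilon(0)=\epsilon(\mathbb EQ-\mathbb ER)<0$.

**The threshold.** Since $\int J_1=(\mathbb EQ^2-1)/2$,

$$\kappa_m=1+\frac{b_m/a_m^2-1}{2\int(J_1)_-}\in(1,\infty). \tag{20}$$

The variable $Q$ is an increasing function of $R$. It lies below $R$ when $R<t_m:=\sqrt{a_m/(1-a_m)}$ and above $R$ when $R>t_m$. As $J_1'(t)=\mathbb P(R>t)-\mathbb P(Q>t)$, the function $J_1$ increases on $[0,t_m]$ and then decreases to zero. Thus $(J_1)_-$ is supported in $[0,t_m]$ and is at most $\mathbb ER-\mathbb EQ$.

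For $h$ smooth near one and of polynomial growth, Taylor expansion and chi-square concentration give $\mathbb Eh(P)=h(1)+h''(1)/m+o(1/m)$. Up to $o(1/m)$, this yields

$$a_m=\frac12+\frac1{4m},\quad b_m=\frac14+\frac3{8m},\quad \mathbb ER=1-\frac1{4m},\quad \mathbb EQ=1-\frac3{4m}.$$

In particular, $t_m\to1$. For fixed $t<1$ and large $m$, we have $0\le J_1(t)-J_1(0)\le\mathbb P(Q\le t)$, which is exponentially small in $m$. Hence $\int(J_1)_-\sim1/(2m)$. Also $b_m/a_m^2-1\sim1/(2m)$, so (20) gives $\kappa_m\to3/2$.

**Anchors.** We have $(m/r)(\|X-a\|^2-\|X\|^2)\to0$ in probability. The moment bounds of Appendix C.1 then give $\sqrt{m/r}\,(S^a-S)\to0$ in $L^2$ and

$$\mathbb ES_1^a\to a_m+\gamma\,\mathbb E[1-q_\infty(P)]=(1+\gamma)a_m.$$

Likewise, $X+a$ has mean first coordinate $1+\gamma$ and differs from $X$ by a bounded vector. By (18), the only change to (19) is that both linear terms become $(1+\gamma)s$. The map $\psi\mapsto\psi((1+\gamma)\,\cdot)/(1+\gamma)^2$ is a bijection of the class (17) and removes this factor. □

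## D.3 Proof of Proposition 6.1

For a positively homogeneous penalty, (3) reads $\mathbb E\Psi(\bar Y)\le\mathbb E\Psi(X)$ for every $\epsilon>0$. One violation therefore forces $\mathsf e_\infty(Y\mid X)=0$.

In the first case, the covariance in (16) is positive by the argument of Appendix D.1. Thus $\Psi(v)=\|v_\perp\|$ gives a violation.

In the second case, put $b=\mathbb E\bar Y_\perp\ne0$ and $\Psi(v)=(Nv_1+b^\top v_\perp)_+$. Jensen's inequality gives $\mathbb E\Psi(\bar Y)\ge N+\|b\|^2$. Since $X_1>0$ almost surely, dominated convergence gives

$$\mathbb E\Psi(X)=N+\mathbb E(NX_1+b^\top X_\perp)_-=N+o(1)\qquad(N\to\infty).$$

A sufficiently large $N$ gives a violation. □
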